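\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fx}{\phi_{\mathrm{xor}}}
\newcommand{\fo}{\phi_{\mathrm{or}}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{XOR-Clause Learning with VSIDS and Furthest Cuts Solves Every Linear System in Linearly Many Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Conflict-driven xor-clause learning was proposed as a lightweight alternative to Gaussian elimination in SAT solvers. Its known guarantees assume that suitable decisions are supplied from outside. This paper shows that the VSIDS heuristic finds them. A solver that uses only unit propagation, learns and keeps the furthest-cut parity explanation of each conflict, and bumps the variables of that explanation decides every linear system of rank $\rho$ over $\F_2$ in $O(\rho)$ conflicts. This holds for every fixed decay factor below one and for all restart policies, polarity rules and propagation orders. For the customary factor $0.95$ the bound is $14\rho+1$. An amortized bound on the parity conflicts holds for arbitrary cnf-xor formulas. Three exponential lower bounds show that the guarantee is lost if decisions are uniformly random literals (under any restart policy), if first UIP cuts are used (with a restart after each conflict), or if explanations are used only as or-clauses.
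\end{abstract}

\section{Introduction}

Conflict-driven clause learning (CDCL) solvers produce resolution proofs, and so they need exponential time on some systems of parity constraints~\cite{Urq}. Such constraints are common in cryptanalysis and circuit verification. The usual remedy is to attach a Gaussian elimination engine to the solver~\cite{SNC,LJNgauss}, at the price of maintaining a matrix during the search.

Laitinen, Junttila and Niemel\"a~\cite{LJN} proposed a lighter remedy within the DPLL(XOR) framework. Their solver only performs unit propagation on xor-clauses. It explains a propagation or a conflict by adding up the xor-clauses involved, and it can learn the resulting \emph{parity explanation}. They proved that one such explanation refutes Urquhart's formulas if the right decisions are made. They also reported that a real solver seldom makes these decisions, but that learning makes it fast on such formulas anyway. This leaves the basic question about the technique open. Can xor-clause learning do the work of Gaussian elimination when the solver propagates greedily and follows an ordinary decision heuristic?

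In this paper we show that it can. We consider the solver that learns the furthest-cut explanation of each conflict, keeps what it learns, and branches by VSIDS, bumping the variables of the learned clause. We prove that
\begin{enumerate}
\item[(i)] it decides \emph{every} conjunction of xor-clauses of rank $\rho$ within $\kappa\rho+1$ conflicts, where $\kappa$ depends only on the decay factor $\delta<1$, with $\kappa=14$ for $\delta=0.95$ and $\kappa=1$ for $\delta\le 0.618$; and
\item[(ii)] on an arbitrary cnf-xor formula, the number of conflicts handled in this way grows by at most $\kappa$ for each bump of a non-decision variable and for each decision that does not follow VSIDS.
\end{enumerate}
Nothing is assumed about restarts, polarities, tie-breaking or the order of propagation. The solver has no matrix and no notion of a pivot, yet a $1/\kappa$ fraction of its learned clauses in (i) always forms a triangular system.

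We then show that each of the three main ingredients is needed for (i). With uniformly random literals as decisions, the same solver needs $2^{n^{\Omega(1)}}$ steps on some systems with $n$ variables, whatever its restart policy. With first UIP cuts and a restart after each conflict, it can need $2^{\Omega(n)}$ conflicts. If explanations are only turned into or-clauses, $2^{n/5}$ of them can be necessary under every heuristic. The proofs of the theorems are given in the appendix.

\textbf{Related work.}
The closest earlier result is Thm.~3 of~\cite{LJNsim}. It shows that parity explanations can reproduce the explanations of Gauss-Jordan elimination if each variable occurs in at most three xor-clauses and if assumptions and propagation steps are chosen nondeterministically. Its authors caution that a greedy implementation may be unable to make these choices. Our upper bound needs neither condition. Beame and Sun~\cite{BS} and Danner and Kreuzer~\cite{DK} extend CDCL to disjunctions of parity equations. The solver of~\cite{BS} simulates resolution over parities, with nondeterministic decisions and with linear algebra built into propagation. Expressing propagated variables in terms of a set of chosen ones is the idea behind structured Gaussian elimination~\cite{LO}. There the chosen set is managed explicitly, whereas here every conflict reorders the variables.

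For ordinary CDCL, the known simulations of resolution use nondeterministic or random decisions~\cite{PD11,AFT}, and VSIDS can be exponentially worse than the best decisions~\cite{Vin}. Samar, Vinyals and Ganesh~\cite{SVG} prove a polynomial bound for VSIDS on the ordering principle formulas. They use the same bumping rule as we do, together with decay at most $1/2$, a restart after each conflict, and fixed polarities and tie-breaking. The furthest cut is the parity counterpart of the decision scheme of~\cite{ZMMM}. Our lower bound for random branching uses Valiant's amplification~\cite{Val} and the observation in~\cite{PD07} that backjumping erases solutions of independent components.

\section{Preliminaries}

We write an \emph{xor-clause} as an equation $x_1+\dots+x_k=p$ over $\F_2$. Xor-clauses are added side by side, and repeated variables cancel. A \emph{cnf-xor formula} is a conjunction $\fo\land\fx$ of or-clauses and xor-clauses. We let $n$ be its number of variables and $\rho\le n$ the rank of the left-hand sides of $\fx$.

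A \emph{trail} is a sequence of assignments to distinct variables. An xor-clause is \emph{unit} if exactly one of its variables is unassigned. It is \emph{falsified} if all its variables are assigned and the equation fails. A variable on the trail is either a \emph{decision} or has been \emph{propagated} so as to satisfy one unit clause, its \emph{reason}. Its \emph{level} is the number of decisions up to and including it. The \emph{implication graph} has an edge to each propagated variable from the other variables of its reason. At a conflict it also has edges from the variables of the falsified clause to a conflict vertex.

A \emph{cut} selects some variables whose reasons are xor-clauses. The \emph{parity explanation} of a falsified xor-clause $C$ under the cut is computed as follows. Start from $C$, go through the selected variables in reverse trail order, and add the reason of each one that occurs in the current sum. The result follows from the xor-clauses and is falsified by the trail. A propagated variable is explained in the same way, starting from its reason and selecting earlier variables. This is the construction of~\cite{LJN}, applied to the derivation recorded on the trail.

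The \emph{furthest cut} selects all variables propagated by xor-clauses. If there are no or-clauses, its explanation therefore contains only decisions. The \emph{first UIP} is the last variable that lies on all paths from the latest decision to the conflict vertex. The \emph{first UIP cut} selects the variables that come after it on those paths.

\section{The solver}

The solver for a conjunction of xor-clauses is shown in Fig.~\ref{fig:solver}. It may \emph{restart}, that is, undo all decisions, at any moment. Learned xor-clauses are not deleted.

\begin{figure}[t]
\small
\begin{tabbing}
99.\ \=mm\=mm\=\kill
solve($\fx$):\\
1.\>store the clauses of $\fx$ and start with the empty trail\\
2.\>\textsf{loop}:\\
3.\>\>propagate, in any order, until a falsified clause is found\\
\>\>\>or no stored clause is unit or falsified\\
4.\>\>\textsf{if} a falsified clause $C$ was found:\\
5.\>\>\>let $E$ be the parity explanation of $C$ under the furthest cut\\
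6.\>\>\>\textsf{if} $E$ has no variables: return ``unsatisfiable''\\
7.\>\>\>store $E$ and bump the variables of $E$\\
8.\>\>\>backjump to the second highest level in $E$ (level 0 if there is none)\\
9.\>\>\textsf{else if} all variables are assigned: return ``satisfiable''\\
10.\>\>\textsf{else}: decide an unassigned variable of maximum activity, with any value
\end{tabbing}
\caption{Xor-clause learning with furthest cuts}
\label{fig:solver}
\end{figure}

Number the conflicts $1,2,\dots$. In \emph{VSIDS}~\cite{Chaff,ES} with decay factor $0<\delta<1$, put $g=1/\delta$. Every variable starts with an arbitrary activity in $[0,1]$, and a bump at conflict $t$ adds $g^t$. Up to scaling, this is the same as adding one and multiplying all activities by $\delta$ after each conflict. Activities are computed exactly. We define
\[
\kappa=\max\{m\in\mathbb{N} : g^m<g+1\}.
\]
Thus $\kappa=14$ for $\delta=0.95$, and $\kappa=1$ for $\delta\le(\sqrt5-1)/2$. In the move-to-front heuristic \emph{VMTF}~\cite{Ryan}, the activity of a variable is the number of the last conflict that bumped it, or zero if there is none. For VMTF we put $\kappa=1$. Ties may be broken in any way.

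\begin{example}\label{ex:five}
For $1\le i\le5$, let $C_i$ be the clause $\sum_{j\ne i}x_j=1$ over $x_1,\dots,x_5$. After the decisions $x_1=x_2=x_3=0$, the clauses $C_5$ and $C_4$ propagate $x_4=x_5=1$, and $C_3$ is falsified. The solver learns $E_1=C_3+C_4+C_5$, which is $x_1+x_2=1$, and propagates $x_2=1$ on level 1. Deciding $x_3=0$ now falsifies $C_2$, and the solver learns the clause $E_2$ given by $x_1+x_3=1$. Propagation on level 1 then falsifies $C_1$. The explanation $C_1+C_4+C_5+E_2+E_1$ is $0=1$.
\hfill$\clubsuit$
\end{example}

This solver is a configuration of the framework of~\cite{LJN}. It differs from the prototype evaluated there, which keeps the conflict analysis of minisat and uses furthest cuts selectively.

\section{VSIDS performs Gaussian elimination}

In Ex.~\ref{ex:five}, each learned clause turns its last decision into a propagated variable, much like a pivot. Under a fixed variable order that variable would never be decided again. Under VSIDS it is bumped with the rest of the clause and may be the first decision after the next restart. Several learned clauses can then wait for the same two variables, and their triangular structure seems to be lost. Our main result is that this costs only a constant factor.

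\begin{theorem}\label{thm:main}
Let $\fx$ be any conjunction of xor-clauses, of rank $\rho$. Every run of the solver in Fig.~\ref{fig:solver} with VSIDS or VMTF has at most $\kappa\rho+1$ conflicts.
\end{theorem}

The idea is to let the pivot move. We put a token on an unassigned variable of each new clause. If the solver is about to decide that variable, the clause is not unit, so it has another unassigned variable. The heuristic guarantees that this other variable is no more active, and we move the token there. Hence the variable under a token is never a decision and is never bumped, and the activity under a token never increases. Because old bumps decay, the variable under the token occurs in at most $\kappa-1$ later learned clauses. This yields a triangular subsystem containing a $1/\kappa$ fraction of the learned clauses.

If restarts happen only at conflicts, at most $n$ assignments are made between two conflicts. For fixed rational $\delta$ and zero initial activities, the solver is then a polynomial time algorithm for linear systems. It learns at most $\kappa$ times as many xor-clauses as it was given.

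Many solvers also bump the variables that conflict analysis passes through. We can cover such a rule when the solver restarts after each conflict.

\begin{theorem}\label{thm:cone}
Change line 7 so that it bumps all variables from which the conflict vertex is reachable in the implication graph. If the solver uses VSIDS, breaks ties by a fixed order and restarts after each conflict, then it has at most $\rho+1$ conflicts on any conjunction of xor-clauses of rank $\rho$.
\end{theorem}

\section{General cnf-xor formulas}

We now add a CNF part, about which we assume very little. A \emph{general run} on $\fo\land\fx$ may propagate with clauses of both kinds, add and delete or-clauses, and backtrack at any time. It makes a decision only when no stored xor-clause is unit. A decision is \emph{free} if its variable does not have maximum activity among the unassigned variables.

Conflicts are of two kinds. In a \emph{parity conflict}, the solver computes the furthest-cut explanation $E$ of a falsified xor-clause and stops if $E$ has no variables. Otherwise it stores $E$, bumps the variables of $E$, and backtracks far enough to unassign one of them. In an \emph{ordinary conflict}, it may perform any analysis and bump any set of variables.

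\begin{theorem}\label{thm:general}
Consider any segment of a general run with VSIDS or VMTF. Suppose that it contains $f$ free decisions, and $b$ bumps of variables that are not decisions on the trail when bumped. Then its parity conflicts learn at most $\kappa(\rho+b+f)$ xor-clauses, counted with repetitions.
\end{theorem}

For instance, let the solver treat a conflict as a parity conflict exactly when an xor-clause is falsified and its explanation contains only decisions. Then every ordinary conflict involves an or-clause, and only ordinary conflicts contribute to $b$. The parity conflicts are thus paid for, at a constant rate, by work that the CNF part does anyway. If the CNF part bumps only decisions and makes no free ones, the whole run has at most $\kappa\rho+1$ parity conflicts, however long it is. The theorem does not bound the number of ordinary conflicts.

We can also run the solver on $\fx$ under \emph{assumptions}. These are placed at the start of the trail, count as decisions, and are not undone during the query. The solver stops when all variables are assigned or when an explanation contains only assumption variables. Applying Thm.~\ref{thm:general} with $b=f=0$ to the rest of the query gives the following.

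\begin{corollary}
In any sequence of such queries, the solver decides each formula $\fx\land l_1\land\dots\land l_m$ within $\kappa\rho+1$ conflicts. It returns a solution or an implied xor-clause falsified by the assumptions.
\end{corollary}

A literal is implied exactly when assuming its negation fails. So the solver can answer every question that a Gauss-Jordan module~\cite{LJNgauss} answers.

\section{Random branching cannot replace VSIDS}

Random decisions suffice for CDCL to simulate bounded-width resolution~\cite{AFT}. One might therefore suspect that Thm.~\ref{thm:main} is due to learning alone. It is not, and no restart policy changes this.

\begin{theorem}\label{thm:random}
Change line 10 so that it gives a uniformly random value to a uniformly random unassigned variable. There are unsatisfiable conjunctions $\Psi_d$ of xor-clauses, of size polynomial in $d$, on which this solver makes at least $\lfloor2^{d/8}\rfloor$ conflicts and restarts in total with probability $1-2^{-\Omega(d)}$. This holds for every propagation order and every restart policy, which may depend on the whole past of the run.
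\end{theorem}

The formula contains $d$ independent satisfiable gadgets, which must all be passed before the contradiction is reached. Random decisions commit the gadgets in the order $1,\dots,d$, each one wrongly with probability $1/2$. The errors are noticed in the opposite order. Repairing gadget $i$ therefore erases gadgets $i+1,\dots,d$. The clauses learned for those gadgets do not help afterwards, because they mention variables that happened to be decided early the last time. The solver ends up running a randomized binary counter.

\section{First UIP cuts cannot replace furthest cuts}

First UIP cuts are the standard choice for or-clauses. For xor-clauses they can be exponentially worse than furthest cuts. By \emph{queue propagation} we mean the usual order: assigned variables are processed in trail order, and processing a variable examines all clauses containing it, in any order.

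\begin{theorem}\label{thm:uip}
Change line 5 to use the first UIP cut. Let the solver use VSIDS with fixed $\delta<1$ and zero initial activities, use queue propagation, and restart after each conflict. For infinitely many $n$ there are an unsatisfiable conjunction of $O(n)$ xor-clauses on $n$ variables, with at most six variables per clause, and a tie-breaking order for which the solver has $2^{\Omega(n)}$ conflicts, whatever values it gives to its decisions.
\end{theorem}

A first UIP explanation contains propagated variables, and bumping makes them the next decisions. In our formula, the variables of one learned clause encode a state of a shift register, and propagation selects the variables that encode the next state.

\section{Or-clauses cannot replace learned xor-clauses}

Parity explanations can also be used without learning xor-clauses~\cite{LJN}. Each explanation is then passed to the CNF part as an implied or-clause with the same variables. Since every variable on a trail has a single reason, five equations are enough to defeat this method.

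\begin{theorem}\label{thm:nolearn}
For every $n$ divisible by five there is an unsatisfiable conjunction of five xor-clauses on $n$ variables with the following property. Suppose a solver learns no xor-clauses, turns parity explanations on its trail into or-clauses, and otherwise reasons by resolution. Then it needs at least $2^{n/5}$ such or-clauses, for any choice of decisions, cuts and restarts.
\end{theorem}

\section{Conclusions}

Unit propagation, furthest-cut xor-clause learning and VSIDS on the learned clauses together solve every linear system over $\F_2$ with a number of conflicts linear in its rank. The bound on parity conflicts survives in amortized form in the presence of or-clauses. Replacing the heuristic by random literals, the cut by the first UIP cut, or the learned xor-clauses by or-clauses can make the running time exponential. We do not know whether Thm.~\ref{thm:cone} has a polynomial analogue for all restart policies, whether Thm.~\ref{thm:random} holds with phase saving, or whether Thm.~\ref{thm:uip} holds without restarts. We have not evaluated the solver experimentally.

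\appendix
\section{Proofs}

\subsection*{Theorems~\ref{thm:main} and~\ref{thm:general}}

\begin{lemma}\label{lem:decay}
For VSIDS and VMTF there are numbers $c_1,c_2,\dots$ such that
(i) right after conflict $t$ every activity is at most $c_t$, and
(ii) a variable bumped in more than $\kappa$ of the conflicts $t,t+1,\dots$ has activity greater than $c_t$.
\end{lemma}
\begin{proof}
For VMTF take $c_t=t$. For VSIDS take $c_t=1+g+\dots+g^t<g^{t+1}/(g-1)$, which gives (i). A variable bumped $m$ times from conflict $t$ on has activity at least $g^t(g^m-1)/(g-1)$. If this is at most $c_t$, then $g^m-1<g$, and so $m\le\kappa$.
\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:general}]
For each parity conflict $t$ of the segment that learns a clause, call that clause $E_t$. After the bumping and backtracking of conflict $t$, put a token $t$ on an unassigned variable of $E_t$. The variable holding a token is its \emph{carrier}. Tokens are updated by two rules.
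\begin{enumerate}
\item When a carrier is about to be bumped, or to be chosen by a free decision, all its tokens are removed.
\item When a carrier $v$ is about to be chosen by a decision that is not free, each token $t$ on $v$ moves to another unassigned variable of $E_t$.
\end{enumerate}
The move in rule 2 is possible because $v$ is unassigned and $E_t$ is stored and not unit. The new carrier is no more active than $v$, since $v$ has maximum activity among the unassigned variables.

As long as token $t$ exists, its carrier occurs in $E_t$, is not a decision on the trail, and has activity at most $c_t$. This holds initially by Lemma~\ref{lem:decay}(i). The two rules preserve it at bumps and decisions, and no other step changes an activity or creates a decision. Since conflict $s$ bumps every variable of $E_s$, Lemma~\ref{lem:decay}(ii) gives:
\begin{quote}
$(*)$ The carrier of token $t$ occurs in at most $\kappa$ of the clauses $E_s$ with $s\ge t$ from the conflicts completed so far.
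\end{quote}

Apply $(*)$ to the oldest token on a variable. It follows that no variable carries more than $\kappa$ tokens. Carriers are not decisions, so each application of rule 1 is counted by $b$ or by $f$. Hence at most $\kappa(b+f)$ tokens are removed.

Now consider the tokens that exist at the end of the segment. Select the oldest one, say $t$ with carrier $v_t$, and discard every token $s$ for which $v_t$ occurs in $E_s$. This discards $t$ itself, and by $(*)$ at most $\kappa$ tokens in all. Repeat until no token is left. For every selected $t$, the variable $v_t$ occurs in $E_t$ and in no clause selected later. The left-hand sides of the selected clauses are therefore linearly independent. They are sums of left-hand sides of $\fx$, so at most $\rho$ clauses are selected. Thus at most $\kappa\rho$ tokens exist at the end, and at most $\kappa(\rho+b+f)$ were created.
\qed
\end{proof}

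\begin{proof}[of Thm.~\ref{thm:main}]
A run of the solver is a general run with only parity conflicts and with $f=0$. Its explanations contain only decisions, so $b=0$. Every conflict except possibly the last learns a clause, and Thm.~\ref{thm:general} applies.
\qed
\end{proof}

\subsection*{Theorem~\ref{thm:cone}}

\begin{proof}
For a set $X$ of variables, let $\cl(X)$ be the least superset such that no stored clause has exactly one variable outside it. Order the variables by decreasing activity and then by the tie-breaking order. Call $v$ \emph{covered} if it lies in the closure of its predecessors. A covered variable is the last variable of some sum of stored clauses, so at most $\rho$ variables are covered. We show that each conflict that learns a clause increases their number.

Because of the restarts, all decisions on the trail were made under the current order and with the current clauses. When a decision was made, the assigned variables formed a closed set containing all its predecessors. So no decision is covered. Also, each decision precedes all variables assigned after it.

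Let $B$ be the bumped set and let $v$ be covered. If $v\notin B$, then $v$ loses no predecessor and stays covered. If $v\in B$, then $v$ was propagated, and it lies in the closure of the decisions from which it is reachable. These decisions belong to $B$ and precede $v$. They receive the same bump as $v$, so they still precede it and $v$ stays covered. Finally, the variables of the learned clause are decisions in $B$. The last of them is preceded by the others and becomes covered.
\qed
\end{proof}

\subsection*{Theorem~\ref{thm:random}}

\begin{lemma}[Valiant's amplification~\cite{Val}]\label{lem:amp}
Let $F(p)=1-(1-p^2)^2$ and $p_*=(\sqrt5-1)/2$. For $0<\eta<1/4$ and $K\ge2$ there is $h=O(\log(1/\eta)+\log K)$ such that the $h$-th iterate of $F$ satisfies $F^h(p_*-\eta)\le2^{-K}$ and $F^h(p_*+\eta)\ge1-2^{-K}$.
\end{lemma}
Indeed, $F$ is increasing on $[0,1]$, its fixed points there are $0,p_*,1$, and $F'(p_*)>1$. So $O(\log(1/\eta))$ iterations bring the two values within $1/8$ of $0$ and $1$. The bounds $F(p)\le2p^2$ and $1-F(1-p)\le4p^2$ do the rest.

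\begin{proof}[of Thm.~\ref{thm:random}]
Let $d$ be large. Put $J=3d+2$, $K=d^3$ and $\eta=1/(16J)$, and take $h$ from Lemma~\ref{lem:amp}. Put
\[
W=4^{h+2}J^2,\qquad N=32W^2K,\qquad \lambda=-\ln(1-p_*)\approx0.962,\qquad T=\lfloor2^{d/8}\rfloor .
\]

\smallskip\noindent\emph{Step 1: the formula.}
For $1\le j<J$, a \emph{$j$-timer} is the following tree of xor-clauses. Start with a \emph{root} $r$ at depth 0. Each variable $y$ at depth less than $h$ gets four new children and the clauses $y+y_1+y_2=0$ and $y+y_3+y_4=0$. Each variable $y$ at depth $h$ gets $w_j-1$ new children $y'$ with clauses $y+y'=0$, where $w_j=\lceil\lambda W/(j+\frac12)\rceil$. Finally the root gets three more children, a \emph{copy} $r'$ and two \emph{coins} $c,c'$, with the clauses
\[
r+r'=0,\qquad r+c+c'=0 .
\]
These three variables and those of depth less than $h$ are \emph{inner}. There are at most $4^{h+1}$ of them.

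Put $\ell_i=3d+1-i$. For $1\le i\le d$, \emph{gadget $i$} consists of $N$ \emph{early} $2i$-timers, $N$ \emph{late} $\ell_i$-timers and the clause
\[
H_i:\quad \sum_{\text{early}}r+\sum_{\text{late}}(r+r')=0 .
\]
Gadget 0 consists of $N$ late $\ell_0$-timers and the clause $H_0$ given by $\sum(r+r')=1$. Different timers share no variables. Let $\Psi_d$ be the conjunction of all gadgets. It has polynomial size and $n\ge K$ variables, and gadget 0 makes it unsatisfiable.

\smallskip\noindent\emph{Step 2: timers under random draws.}
An \emph{entry} is a uniformly random variable together with an independent exponential delay of mean $W/n$. In a sequence of independent entries, each entry \emph{draws} its variable at the time given by the sum of the delays so far. The draws of different variables then form independent Poisson processes of rate $1/W$.

A variable \emph{fires} as soon as it is drawn or all its children in one of its clauses have fired. A variable of depth $h$ in a $j$-timer fires by time $\tau$ with probability $1-e^{-w_j\tau/W}$. We have
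\[
w_jj/W\le\lambda-\tfrac1{4J},\qquad w_j(j+1)/W\ge\lambda+\tfrac1{4J}.
\]
So this probability is at most $p_*-\eta$ at time $j$ and at least $p_*+\eta$ at time $j+1$. By Lemma~\ref{lem:amp}, the root fires by time $j+1$ with probability at least $1-2^{-K}$. Call the timer \emph{quiet} if by time $j$ no inner variable has been drawn and the root has not fired. This has probability at least $1-4^{h+1}J/W-2^{-K}\ge1/2$.

An early timer of gadget $i$ is \emph{won by its coins} if both coins are first drawn during $(2i-1,2i]$ and the timer would be quiet if the draws of its coins were ignored.

\smallskip\noindent\emph{Step 3: the randomness of the run.}
Backjumps and restarts divide the run into \emph{dives}. We bound the probability that it ends within $T$ dives. Take an array of independent entries $\omega_{a,k}$ for $1\le a\le T$ and $k\ge1$. The solver keeps a list of entries. When it needs a decision in dive $a$ and the list has length $k$, it appends $\omega_{a,k+1}$. It repeats this until the variable drawn is unassigned, and it gives that variable a fresh random value. A backjump cuts the list just after the entry of the last retained decision, and a restart empties it. This produces exactly the required distribution of decisions. The \emph{time} is the sum of the delays on the list.

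A \emph{splice} is a sequence $(\omega_{a(k),k})_{k\ge1}$ whose row function $a(\cdot)$ is nondecreasing, changes value at most $d$ times, and is constant for $k>n$. There are $2^{O(d^2)}$ such row functions, and each gives a sequence of independent entries. Call the array \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] In every splice, the $n$-th entry comes after time $J$, the root of every $j$-timer fires by time $j+1$, and each group of $N$ early or $N$ late timers has at least $N/4$ quiet members.
\item[(G2)] Let $1\le i\le d$. Let $S,S'$ be splices whose row functions agree at the first $k\ge0$ positions and differ at all later ones, and suppose that the first $k$ delays sum to at most $2i-1$. Then some early timer of gadget $i$ is won by its coins in $S$, while neither of its coins is drawn by time $J$ in $S'$.
\end{itemize}
The number of draws by time $J$ is Poisson with mean $nJ/W\le n/16$. So by Step 2 and Chernoff bounds, a fixed splice violates (G1) with probability at most $2^{-n}+n2^{-K}+(2d+1)e^{-N/16}$.

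For (G2), fix $i$ and the two row functions. Condition on the first $k$ entries and on the draws in $S$ of all variables that are not coins. Let $Q$ be the set of early timers of gadget $i$ that are quiet in $S$ when coins are ignored and whose coins are not among the first $k$ entries. The conditioning determines $Q$, and $|Q|\ge N/4$ if (G1) holds. The later draws of the coins in $S$ and in $S'$ are independent Poisson processes. Hence each timer of $Q$ independently has the required property with probability at least
\[
\bigl(e^{-J/W}(1-e^{-1/W})\bigr)^2e^{-2J/W}\ge\frac1{8W^2}.
\]
The probability that (G1) holds and this instance of (G2) fails is thus at most $e^{-N/(32W^2)}=e^{-K}$. By a union bound, the array is good with probability $1-2^{-\Omega(d^3)}$.

Fix a good array. The values of the decisions remain random. Taking $k=0$ and an unused row for $S'$ in (G2) shows that, in every splice, each gadget $i\ge1$ has a timer won by its coins.

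\smallskip\noindent\emph{Step 4: propagation in timers.}
Let $B_i$ be the set of timer clauses of gadget $i$. We need three facts.

(A) \emph{If an assignment leaves no clause of $B_i$ unit or falsified, it extends to a solution of $B_i$, even after any one more variable is given any value.} This is the completeness of unit propagation on tree-like systems~\cite{LJNtree}. The unassigned variables and their clauses form a forest in which every clause has at least two variables. Root each tree at a variable, choosing the extra variable in its own tree, and assign values outwards. Each clause has a further variable with which to satisfy it.

(B) \emph{On any trail, at most one sum of $H_i$ and clauses of $B_i$ contains only decisions. Every conflict in gadget $i$ has this sum as its explanation.} By (A), no sum of clauses of $B_i$ other than $0=0$ contains only decisions, since it would force the value of its last decision. This gives uniqueness. An explanation is a falsified sum of original clauses of the gadget that contains only decisions, so it must use $H_i$.

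(C) \emph{When propagation ends without a conflict, every variable that has fired on the list is assigned. While all reasons in gadget $i$ belong to $B_i$, a root that has not fired is unassigned, and so is its copy. Under the same condition, two undrawn coins of a timer are both unassigned.} The first claim follows by induction from the leaves. For the second, suppose a variable is propagated by a clause in which it is the parent. The children in that clause were assigned earlier, hence by decisions or by clauses in which they are parents. By induction they have fired, and so has the variable. A copy can only be assigned by being drawn or through its root. The last claim holds because the two coins occur in a single clause of $B_i$.

\smallskip\noindent\emph{Step 5: the course of the run.}
Gadget $i\ge1$ is \emph{reset} at the start of the run and whenever the list is cut to a time at most $2i-1$. We prove the following by induction along the first $T$ dives, up to the first moment when the time exceeds $\ell_0$.
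\begin{itemize}
\item[(I1)] Every conflict occurs in some gadget $i\ge1$ at a time in $(\ell_i,\ell_i+1]$, and it is the first conflict of that gadget since its last reset. Its backjump cuts the list at a time in $(2i-1,2i+1]$.
\item[(I2)] The clause learned from it contains the coins of every early timer of gadget $i$ that is won by its coins on the current list.
\item[(I3)] Propagations in gadget $i$ at times up to $2i-1$ have reasons in $B_i$.
\end{itemize}
By (I1), a conflict in gadget $i$ resets all gadgets $i'>i$. For $1\le i'<i$ it retains everything assigned up to time $2i'+1$. So the list changes rows at most once per gadget, and by (G1) it does so within the first $n$ positions. The list followed by the rest of the current row is therefore a splice, the \emph{current splice}.

Follow gadget $i\ge1$ from one reset to the next. By (I3), all its reasons belong to $B_i$ at the beginning. Consider a clause learned in this gadget before the reset, when the current splice was $S$. Let $k$ be the least length of the list since then. The splice $S$ and the present splice agree up to position $k$ and use different rows afterwards. Because of the reset, position $k$ has time at most $2i-1$. By (G2) and (I2), the clause contains two coins of one timer that are not drawn by time $J$. Moreover, $H_i$ contains the root and the copy of a quiet late timer. By (C), none of these clauses can be the first clause outside $B_i$ to become unit or falsified at a time up to $\ell_i$. Until that time only $B_i$ propagates in the gadget, and by (A) the gadget has no conflict. Likewise, gadget 0 has no conflict up to time $\ell_0$.

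By (G1) and (C), all early roots of gadget $i$ are assigned by time $2i+1$. Eliminate the propagated variables from the equation $\sum_{\text{early}}r=0$ by adding reasons, and call the result $E$. It is a sum of $H_i$ and clauses of $B_i$, and its variables are decisions made by time $2i+1$. In a timer won by its coins, the root is unassigned until the second coin is drawn. Both coins are therefore decisions, the reason of the root is $r+c+c'=0$, and both coins occur in $E$. Such a timer exists, so the last two decisions of $E$ were made during $(2i-1,2i+1]$. Call the gadget \emph{right} if the trail satisfies $E$ and \emph{wrong} otherwise.

Suppose it is right. Every solution of $B_i$ that extends the trail satisfies $E$, hence $H_i$, and hence all learned clauses of the gadget. By (A) such a solution exists after each decision, and propagation agrees with it. So the gadget has no conflict before its next reset.

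Suppose it is wrong. All variables of $H_i$ are assigned if propagation ends without a conflict at the last entry up to time $\ell_i+1$. By (A) the trail would then extend to a solution of $B_i$ and $H_i$, although it falsifies $E$. So the solver cannot pass time $\ell_i+1$ without a conflict in this gadget. By (B) that conflict learns $E$. The backjump goes to the level of the second last variable of $E$, and $E$ propagates its last variable. By (A), applied to the retained trail and this variable, the result extends to a solution of $B_i$. From then on the gadget is right, and the previous paragraph applies. This proves (I1)--(I3).

\smallskip\noindent\emph{Step 6: counting dives.}
Consider the dive that follows a reset of gadget $i$. Which variables become decisions up to time $2i+1$ does not depend on the values chosen in this dive, since being unit does not depend on values. By (B), neither does the clause $E$. It contains a coin decided in this dive. So at each reset the gadget becomes wrong with probability $1/2$, independently of the past and of the other gadgets.

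As $\ell_d<\dots<\ell_1<\ell_0$, the run between two restarts is an initial part of the following process. Start with $d$ independent fair bits, right or wrong. In each dive, make the wrong bit of largest index right and redraw all bits of larger index. The solver can stop only after time $\ell_0$, and hence only in a dive in which all bits are right. Let $Z_d$ be the number of the first such dive. Then $Z_0=1$. Depending on the first bit, $Z_d$ is distributed as $Z_{d-1}$ or as the sum of two independent copies of $Z_{d-1}$. Using $1/(x+y)\le(1/x+1/y)/4$ we get
\[
\mathbb{E}[1/Z_d]\le\bigl(\tfrac12+\tfrac14\bigr)\,\mathbb{E}[1/Z_{d-1}],
\qquad\text{so}\qquad
\Pr[Z_d\le T]\le T\,(3/4)^d .
\]
This bound holds given everything before the latest restart, and at most $T$ such periods begin within $T$ dives. The solver therefore stops within $T$ dives with probability at most $2^{-\Omega(d^3)}+T^2(3/4)^d=2^{-\Omega(d)}$.
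\qed
\end{proof}

\subsection*{Theorem~\ref{thm:uip}}

\begin{proof}
Fix $q\ge4$ with $\delta^q<1-\delta$, let $k\ge3$, and put $L=k+3$. Let $M$ be the companion matrix of a primitive polynomial of degree $k$ over $\F_2$, written so that the support $I_i$ of each row $i$ has one or two elements. For a fixed $s^0\ne0$, the states $s^t=M^ts^0$ with $0\le t\le2^k-2$ are distinct.

\smallskip\noindent\emph{The formula.}
There are $q$ layers, indexed modulo $q$. Layer $j$ has the variables $u_j$, $w_{j,1},\dots,w_{j,L}$ and $a_{j,1},\dots,a_{j,k}$. It also has a \emph{pair} of variables for each $1\le i\le k$ and $\beta\in\F_2$, whose sum we denote by $X_{j,i,\beta}$. Write $w_{j,0}=a_{j,0}=u_j$ and $P_j=w_{j,L-1}+w_{j,L}$. The clauses of layer $j$ are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{line:} & w_{j,m-1}+w_{j,m}=0 & (1\le m\le L),\\
\text{links:} & a_{j,i-1}+a_{j,i}+X_{j,i,\beta}=0 & (1\le i\le k,\ \beta\in\F_2),\\
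\text{closing:} & a_{j,k}+u_j+w_{j,1}=1,\\
\text{trigger:} & u_{j+1}+P_j+P_{j-1}=0,\\
\text{gates:} & y+w_{j,L}+\sum_{m\in I_i}X_{j,m,\beta_m}=0 & (1\le i\le k,\ \beta\in\F_2^{I_i}).
\end{array}
\]
In a gate, $y$ ranges over the two variables of the pair $(j+1,i,\sum_m\beta_m)$. There are $n=q(6k+4)$ variables and $O(n)$ clauses, each with at most six variables.

Let $S_t$ be the union of the pairs $(t,i,s^t_i)$ for $1\le i\le k$. The \emph{path of $t$} consists of the $k$ links containing these pairs and the closing clause of layer $t$. Adding the path and the first line clause of the layer gives
\[
E_t:\quad u_t+\sum_{x\in S_t}x=1 .
\]
The lines and triggers imply $u_j=0$, and the gates imply $X_{j,i,\beta}=0$. So the formula is unsatisfiable.

The tie-breaking order is $u_0$, then $S_0$, then $u_{-1}$, then the other $u_j$, then the rest. We show by induction that conflict $t$ learns $E_t$ for $1\le t\le2^k-2$, which proves the theorem. Assume that exactly $E_1,\dots,E_t$ have been learned, where $0\le t\le2^k-3$, and that the solver has restarted.

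\smallskip\noindent\emph{The order of decisions.}
Each variable has been bumped at most once in any $q$ consecutive conflicts. If its last bump was at conflict $t'$, its activity lies between $g^{t'}$ and $g^{t'}/(1-\delta^q)<g^{t'+1}$. So more recently bumped variables come first. Also, $u_j$ is bumped whenever any variable of its layer is, and it wins ties within the layer. Hence the order begins with $u_t$, then $S_t$, then $u_{t-1}$. For $t\le1$ this uses the tie-breaking order.

\smallskip\noindent\emph{The lower levels.}
Let $V$ consist of $u_t$, all $w_{t,m}$, all $a_{t,i}$, and $S_t\cup S_{t+1}$. The clauses contained in $V$ are the line of layer $t$, the path of $t$, the gates of layer $t$ whose $\beta$ agrees with $s^t$, and $E_t$ if $t\ge1$. Every other stored clause has at least two variables outside $V$. For an older clause $E_{t'}$ this is because $s^{t'}$ differs from $s^t$ and $s^{t+1}$, so that a whole pair lies outside $V$.

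Every assignment to $\{u_t\}\cup S_t$ that satisfies $E_t$ extends to a solution of the clauses contained in $V$. The solver does not decide all of $S_t$: when one variable is left, the path propagates from both ends and assigns it. So there is no conflict, and the solver reaches a state in which exactly $V$ is assigned. By the gates, the two variables of each pair in $S_{t+1}$ have equal values.

\smallskip\noindent\emph{The conflict level.}
The next decision is $u_{t-1}$. It propagates the line of layer $t-1$ and the variable $a_{t-1,k}$. The only further clause that becomes unit is the trigger of layer $t$, which sets $u_{t+1}=0$. From now on, as long as $w_{t+1,L-1}$ is unassigned, only the line of layer $t+1$ and the path of $t+1$ can propagate or be falsified. Every other clause is already satisfied or still has two unassigned variables.

Give $u_{t+1}$ generation 0. A variable assigned while one of generation $m$ is processed gets generation $m+1$. The variable $w_{t+1,1}$ is propagated by its line clause, because the closing clause cannot be unit before that. Each $w_{t+1,m}$ has generation $m$. Unless a conflict is found earlier, $a_{t+1,i}$ has generation at most $i$. The trail falsifies $E_{t+1}$, so the clauses of the path cannot all hold. One of them is therefore found falsified by the time generation $k$ has been processed. At that point $w_{t+1,L-1}$ is still unassigned.

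Consecutive clauses of the path share one variable $a_{t+1,i}$, whose reason is one of these two clauses. The falsified clause is not a reason, and no clause is the reason of two variables. So the variables on each side of the falsified clause were propagated from that side's end of the path. Both ends contain $u_{t+1}$. This gives two internally disjoint paths from $u_{t+1}$ to the conflict vertex in the implication graph. The only variables of the current level in the clauses concerned are $u_{t+1}$, $w_{t+1,1}$ and the $a_{t+1,i}$. Hence $u_{t+1}$ is the first UIP, and the cut selects $w_{t+1,1}$ and all $a_{t+1,i}$. The explanation is the sum of the path and the first line clause, which is $E_{t+1}$.
\qed
\end{proof}

\subsection*{Theorem~\ref{thm:nolearn}}

\begin{proof}
Split the variables into five blocks of size $n/5$. Let $C_i$ state that the variables outside block $i$ sum to $1$. Every variable occurs in four clauses, so the sum of all five is $0=1$.

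An explanation is the sum of a nonempty set $\Lambda$ of these clauses. All of them, except possibly one falsified clause, are reasons of distinct variables on the trail. The last of those variables occurs in none of the other reasons, and hence in at most two clauses of $\Lambda$. So $\Lambda$ does not contain all five clauses. Choose $C_i\in\Lambda$ and $C_j\notin\Lambda$. In the sum, the variables of block $i$ have coefficient $|\Lambda|-1$ and those of block $j$ have coefficient $|\Lambda|$. One of these numbers is odd, so the explanation contains a whole block.

Every or-clause obtained from an explanation therefore has at least $n/5$ variables and excludes at most a $2^{-n/5}$ fraction of all assignments. Resolution is sound, so the or-clauses used in a refutation must together exclude every assignment. Hence there are at least $2^{n/5}$ of them.
\qed
\end{proof}

\end{document}
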